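# Decentralized Rank-One Matrix Sensing: Logarithmic Width in Place of Network Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized gradient descent (DGD) for factorized rank-one matrix sensing, run by $m$ agents from independent Gaussian initializations of scale $\mu$. The existing guarantee for this algorithm needs almost exact averaging over the whole network at every step. We show that, for approximate recovery, overparametrization can take the place of connectivity.

Let $T$ be the stepsize times the number of iterations. Suppose that the factors have at least $4T$ columns and that the data, averaged over a given number of gossip rounds, satisfy a rank-two Restricted Isometry Property (RIP) with constant $O(T^{-2})$. Suppose also that $\mu$ and the stepsize meet explicit polynomial bounds. Then, for any doubly stochastic gossip matrices, possibly directed and time-varying, the estimation error averaged over agents and integrated over time is at most $\log(1/\mu)+H/2+O(1)$ with high probability. Here $H\le\log m$ is the entropy of the gossip random walk. The spectral gap does not appear, and the bound is sharp: up to an additive constant, its largest value is what the same algorithm pays with a server.

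## 1 Introduction

Matrix sensing is a standard test case for understanding why gradient methods succeed on overparametrized nonconvex models. Maros and Scutari [11] carried this question to networks without a server. In their setting, $m$ agents hold disjoint sets $\mathcal D_1,\dots,\mathcal D_m$ of $n$ measurements each,

$$y_j=\langle A_j,Z^\star\rangle,\qquad j\in\mathcal D_i,\tag{1}$$

where the $A_j$ are symmetric $d\times d$ matrices. The agents cooperate to solve

$$\min_{U\in\mathbb R^{d\times r}}\ \frac1m\sum_{i=1}^m f_i(U),\qquad f_i(U):=\frac1{4n}\sum_{j\in\mathcal D_i}\big(y_j-\langle A_j,UU^\top\rangle\big)^2.\tag{2}$$

We call $r$ the *width*. This paper treats $Z^\star=xx^\top$, normalized so that $\|x\|=1$.

Decentralization creates a difficulty that is already present in rank one. The solutions $\{xa^\top:\|a\|=1\}$ form a sphere. Agents that start independently head for different points of it, and the average of two different solutions is not a solution. Communication can therefore damage estimates that were correct.

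The known remedy is to enforce agreement across the entire network, which on a ring takes on the order of $m^2$ rounds of plain gossip. We ask whether DGD has to wait that long. It does not, once the width is logarithmic in $m$.

### 1.1 Related works

• **Implicit bias in matrix sensing:** Centralized gradient descent from a small initialization is analyzed in [8, 15], and from a spectral initialization in [16]. The closest work is [11], which extends [15] to DGD for every rank. It requires $\rho:=\|W-\frac1m11^\top\|\lesssim m^{-6}$ for the gossip matrix $W$, and argues that a condition of this kind is unavoidable. On a given graph, the condition is met by repeating gossip for more than a mixing time at every iteration. The analogous result for sparse regression [20] also assumes good connectivity.

• **Second-order guarantees and benign landscapes:** Saddle avoidance for DGD is studied in [4, 21], and with injected noise in [13]. For consensus on spheres and Stiefel manifolds, extra dimensions remove all spurious local minima on every connected graph [10, 12], and too few dimensions leave some [9]. Such landscape results give no rate for an unperturbed method, which can in general take exponential time to leave saddle points [5].

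• **Rates beyond the spectral gap:** Gap-free guarantees for convex objectives appear in [19]; see also [17]. These analyses do not give global optimality for a nonconvex model. The shrinkage caused by averaging independently initialized neural networks is discussed in [1].

• **Phase ordering:** For $d=1$ and identical data, DGD is a discretized $O(r)$ Ginzburg–Landau flow on the graph. On lattices, physicists solved the formal limit $r=\infty$; see [3]. Theorem 2 is a rigorous finite-width version of that solution. The method of [7] shows that coarsening cannot be too fast. We need the opposite inequality, which fails for some initial conditions.

### 1.2 Major contributions

We analyze DGD in adapt-then-combine form, with one gossip round per iteration and no injected noise:

$$U_i^{s+1}=\sum_{j=1}^m (W_s)_{ij}\big(U_j^s-\alpha\nabla f_j(U_j^s)\big).\tag{3}$$

If $\bar U^s$ denotes the iterate of [11], with gossip matrix $W$, then $U^s=W\bar U^s$ follows (3) with $W_s=W^2$. That algorithm is therefore covered.

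• **Guarantees:** The positive results assume a neighborhood RIP (Definition 2) and the tuning of Theorem 1.

**(i)** *An entropy bound on the cumulative error.* The network enters the bound through one additive term, half the entropy of its random walk (Theorem 1).

**(ii)** *Polylogarithmic communication.* With Gaussian measurements on any connected graph of bounded degree, average accuracy $\varepsilon$ is reached in a number of rounds polynomial in $\log(md)$, $1/\varepsilon$ and $1+d/n$. The width is $O(\varepsilon^{-1}\log(md/\varepsilon))$. A total of $\tilde O(d/\varepsilon^4)$ measurements suffices, and $n=1$ is allowed (Corollary 1).

**(iii)** *Sharpness.* With exact data, a server attains the bound up to an additive constant, and at width one the bound is false (Proposition 1). In the scalar model, the entropy term is also correct on rings and tori (Theorem 2).

Full recovery in higher rank, and exact recovery at a fixed sample size, are not proved here. See Section 4.

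• **Convergence analysis:** We never bound the distance to consensus, which may stay of order one throughout the run. We show instead that accumulated error makes the final iterate exponentially sensitive to the initialization, with the same sign in most column directions. Gaussian integration by parts shows that a bounded iterate cannot have such sensitivity. The tools are classical: a Feynman–Kac expansion, Stein's identity [14], and Khasminskii's moment bound [6].

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Hessians act on $(\mathbb R^{d\times r},\|\cdot\|_F)$. Logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line. Set $W_{t:s}:=W_{t-1}\cdots W_s$, with $W_{s:s}=I$.

### 2.2 Basic definitions and assumptions

• **On the network:** Neither symmetry nor connectedness is required.

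**Assumption 1.** *Every $W_s$ is nonnegative and doubly stochastic.*

• **On the initialization:**

**Assumption 2.** *The agents start from*

$$U_i^0=x\xi_i^\top+\mu\sum_j B_{ij}G_j .$$

*The matrices $G_j\in\mathbb R^{d\times r}$ have i.i.d. centered Gaussian entries of variance $1/r$, independent of the data and the network. The matrix $B$ is nonnegative with unit row sums, and the $\xi_i\in\mathbb R^r$ are fixed vectors with $\|\xi_i\|\le1$.*

The main case is $\xi_i=0$ and $B=I$. The algorithm of [11] corresponds to $\xi_i=0$ and $B=W$. Unit vectors $\xi_i$ model agents that were trained separately and hold arbitrarily misaligned solutions.

**Definition 1** (gossip entropy). *Given a number of iterations $t$, let $H_i$ be the Shannon entropy of the $i$-th row of $W_{t:0}B$, and let $H:=\frac1m\sum_iH_i$.*

Always $H\le\log m$. For nearest-neighbor gossip on a $D$-dimensional torus with $B=I$, one has $H\le\frac D2\log t+O_D(1)$.

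### 2.3 Local data and neighborhood RIP

Agent $i$ is described by the pair $\mathsf D_i=(\mathcal S_i,Y_i)$, where

$$\mathcal S_i(Z):=\frac1n\sum_{j\in\mathcal D_i}\langle A_j,Z\rangle A_j,\qquad Y_i:=\frac1n\sum_{j\in\mathcal D_i}y_jA_j .$$

Up to an additive constant,

$$f_i(U)=\tfrac14\langle\mathcal S_i(UU^\top),UU^\top\rangle-\tfrac12\langle Y_i,UU^\top\rangle.\tag{4}$$

The population loss $f_0$ is (4) with the pair $\mathsf D_0=(\mathrm{Id},M)$, where $M=xx^\top$. Theorem 1 holds more generally for any losses of the form (4) and any

$$M=xx^\top-M_-,\qquad M_-\succeq0,\quad M_-x=0.$$

We measure pairs by

$$\|(\mathcal S,Y)\|:=\max\Big\{\sup_{\|u\|=\|v\|=1}|\langle\mathcal S(uu^\top),vv^\top\rangle|,\ \|Y\|\Big\}.$$

**Definition 2** (neighborhood RIP). *The data satisfy the $(\delta,\ell,K)$-neighborhood RIP if $\|\mathsf D_j\|\le K$ for $0\le j\le m$, and*

$$\Big\|\sum_{j=1}^m(W_{s+\ell:s})_{ij}\mathsf D_j-\mathsf D_0\Big\|\le\delta\qquad\text{for all } i \text{ and } s.$$

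Note that $K\ge1$. For model (1), $Y_i=\mathcal S_i(xx^\top)$. By polarization, the displayed condition then follows from the usual rank-two RIP of the measurements weighted by $\ell$ rounds of gossip. The algorithm never performs these rounds separately; $\ell$ only limits the stepsize.

Call the measurements *Gaussian* if the $A_j$ are independent and $\langle A_j,Z\rangle\sim\mathcal N(0,\|Z\|_F^2)$ for every symmetric $Z$.

**Lemma 1.** *Consider model (1) with Gaussian measurements. Let $W_s=W$ be symmetric, positive semidefinite and doubly stochastic, with a connected graph whose edge weights are at least $w_{\min}$. Let $\delta,\beta\in(0,1)$ and $\bar d:=d+\log(m/\beta)$. If $mn\ge C\bar d/\delta^2$, then with probability at least $1-\beta$ the neighborhood RIP holds with*

$$K=C(1+\bar d/n),\qquad \ell=\big\lceil CK^2/(w_{\min}\delta^4)\big\rceil .$$

## 3 Main Results

We measure performance by the cumulative error

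$$R:=\log(1+\alpha)\sum_{s=0}^{t-1}\frac1m\sum_{i=1}^m\big\|U_i^s(U_i^s)^\top-xx^\top\big\|_F .$$

The factor $\log(1+\alpha)\approx\alpha$ converts iterations into optimization time.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let Assumptions 1 and 2 and the $(\delta,\ell,K)$-neighborhood RIP hold. Run (3) for $t$ iterations, with $T:=\alpha t\ge1$. Let $\beta\in(0,1)$ and $\Lambda:=\sqrt d+\sqrt{2\log(4m/\beta)}$. Suppose that*

*(i) $r\ge4T$ and $\delta\le c_0/T^2$;*

*(ii) $0<\mu\le c_0/(T\Lambda)$;*

*(iii) $\alpha\le c_0/K$ if $\ell=0$, and $\alpha\le c_0/\big(\ell K^6T^8\log(2dr)\big)$ if $\ell\ge1$.*

*Then, with probability at least $1-\beta$ over the initialization,*

$$R\ \le\ \log\frac1\mu+\frac H2+\log\frac1\beta+5.\tag{5}$$

• *Statistical guarantees:* At a uniformly random iteration, a uniformly random agent has mean error at most $2R/T$. The RIP is needed only at rank two, however large the width. With Lemma 1, this gives the following.

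**Corollary 1.** *In the setting of Lemma 1 and Assumption 2, let $\varepsilon\in(0,1/2)$ and $T=C\varepsilon^{-1}\log\frac{md}{\varepsilon\beta}$. Take $r=\lceil4T\rceil$ and $\mu=c_0/(T\Lambda)$, and suppose $mn\ge C\bar dT^4$. For a suitable stepsize and*

$$t\le C\,w_{\min}^{-1}(1+\bar d/n)^8\,T^{18}$$

*iterations, the error averaged over agents and iterations is at most $\varepsilon$, with probability at least $1-2\beta$.*

• *On the number of iterations:* On bounded-degree graphs with lazy Metropolis weights, $w_{\min}$ is a constant. The number of rounds is then polylogarithmic in $m$, even when the diameter is linear in $m$. We have not optimized the exponents. When $\ell=0$ and $K=O(1)$, the stepsize can be constant and $O(T)$ rounds suffice.

• *On the role of the network and the width:* Say that the data are *exact* if $\mathsf D_i=(\mathrm{Id},xx^\top)$ for every $i$.

**Proposition 1.** *Let the data be exact and $\alpha\le1/20$.*

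*(i) Let $W_s=B=\frac1m11^\top$, $\xi_i=0$, $\mu\Lambda\le1$ and $t\log(1+\alpha)>\log(\sqrt m/\mu)$. At any width, with probability at least $1-2\beta$,*

$$R\ge\log\frac1\mu+\frac12\log m-\frac12\log\frac1\beta-1.$$

*(ii) Let $d=r=1$, and join two agents by an edge of weight $\alpha/20$. If $U_1^0$ and $-U_2^0$ lie in $[1/2,1]$, then $R\ge T/40-1/2$ for every $t$.*

Since $H\le\log m$, part (i) shows that no network covered by Theorem 1 accumulates more error than a server does from the same Gaussian draws, up to an additive $O(1+\log(1/\beta))$.

Part (ii) shows that the width hypothesis cannot simply be dropped. With $\xi_1=-\xi_2=3/4$ and the largest admissible $\mu$, the right side of (5) is only $O(\log T)$.

The entropy term is also correct on slowly mixing networks.

**Theorem 2.** *Let $d=1$, let the data be exact, and take $\xi_i=0$, $B=I$, $\mu\le1/2$, $\alpha\le1/20$ and $T=\alpha t\ge1$. Let $W_s=W$ be doubly stochastic and invariant under a transitive group of permutations of the agents. Put $H^{(2)}:=-\log\sum_j(W^t)_{ij}^2$ and $e_i^s:=1-\|U_i^s\|^2$. If $r\ge CT^2\log(2mt/\beta)$, then with probability at least $1-\beta$ all $e_i^s$ are nonnegative and every agent satisfies*

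$$\Big|\sum_{s<t}\log(1+\alpha e_i^s)-\log\frac{\|U_i^t\|}{\mu}-\frac{H^{(2)}}2\Big|\le1 .$$

For the lazy random walk on a $D$-dimensional torus before mixing, both $H$ and $H^{(2)}$ equal $\frac D2\log t+O_D(1)$. Once the error has fallen below a constant, (5) is therefore attained there up to an additive constant and a factor $1+O(\alpha)$.

• *On noise and weight decay:* Definition 2 allows noisy labels, since it constrains only the pairs $\mathsf D_i$. It also covers a ground truth of any rank when a weight decay $\frac\nu2\|U\|_F^2$ is added, with $\lambda_2(Z^\star)\le\nu<\lambda_1(Z^\star)$. In that case, replace $Y_i$ by $Y_i-\nu I$, take $M=Z^\star-\nu I$, and rescale so that $\lambda_1(M)=1$. Theorem 1 then concerns the shrunken leading component of $Z^\star$.

### 3.1 Sketch of the proof of Theorem 1

Take $d=1$, exact data and $B=I$. The local gradient step is $u\mapsto(1+\alpha v)u$, where $v=1-\|u\|^2$ is the current error. Its Jacobian is

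$$(1+\alpha v)I_r-2\alpha uu^\top .$$

The error expands all $r$ directions, while the nonlinearity damps only one.

**Error implies sensitivity.** The derivative of $U_i^t$ with respect to the initialization is an average, over random walks on the network, of products of these Jacobians. Each product equals $\omega=\prod_s(1+\alpha v_s)$ times a contraction with trace at least $r-2T$. When $r\ge4T$, every path contributes positively to the trace, so different paths cannot cancel.

**Sensitivity is bounded.** By Stein's identity, the expected trace is a correlation between $U_i^t$ and the Gaussian initialization. This correlation is bounded because $U_i^t$ is. Jensen's inequality turns the resulting bound on $\omega$ into (5). The entropy comes from the choice of direction in which to differentiate.

**Challenges with few samples per agent.** The local Hessians may be far from the population Hessian, and rare paths may carry exponentially large weights. We show that the Hessians average out along all paths except a set whose probability is small enough to offset those weights.

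## 4 Limitations

Our results do not replace those of [11], which give arbitrary accuracy in every rank at a fixed sample size on well-connected networks.

- The width and the sample size here grow with $1/\varepsilon$. We do not know the smallest width at which (5) holds.
- Theorem 1 controls an average over agents and iterations, not the last iterate of every agent.
- When $M$ has several positive eigenvalues, $\omega$ becomes a product of noncommuting matrices and paths may cancel. We leave that case open.

The results describe unmodified DGD. Algorithms that coordinate their initializations or exchange data can avoid the alignment problem by other means.

# Supplementary Material

## A Preliminaries: The Local Losses

The loss (4) is linear in its data pair $\mathsf D=(\mathcal S,Y)$. By spectral decomposition,

$$|\langle\mathcal S(Z),Z'\rangle|\le\|\mathsf D\|\,\|Z\|_*\|Z'\|_*$$

for symmetric $Z,Z'$. Also $\|UV^\top\|_*\le\|U\|_F\|V\|_F$. Hence:

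**(F1)** On the ball $\|U\|_F\le3$, the first three derivatives of the loss of any pair $\mathsf D$ have norm at most $C\|\mathsf D\|$. The third derivative of $f_0$ has norm at most $C$.

Let $\mathcal K:=\{xa^\top:\|a\|\le1\}$, and let $\phi(U)$ be the Frobenius distance from $U$ to $\mathcal K$. The function $\phi$ is convex and 1-Lipschitz. Let $\iota:\mathbb R^r\to\mathbb R^{d\times r}$ be the isometry $\iota y=xy^\top$.

**Lemma 2.** *Let $0\le h(K+9)\le1/2$.*

*(i) If $\|U\|_F\le3$, then $\phi(U-h\nabla f_0(U))\le\phi(U)$.*

*(ii) Let $\|a\|\le1$, $v=1-\|a\|^2$ and $\mathcal I=I-h\nabla^2f_0(xa^\top)$. Then $\|\mathcal I\|\le1+hv$ and $\mathcal I\iota=(1+hv)\iota Q$, where $\|Q\|\le1$ and $\|I_r-Q\|_*\le2h$.*

*Proof.* (i) Write $U=xa^\top+P$ with $x^\top P=0$, so that $\phi(U)^2=\|P\|_F^2+(\|a\|-1)_+^2$. Since $\nabla f_0(U)=(UU^\top-M)U$, one step gives

$$a^+=\big((1+h-h\|a\|^2)I-hP^\top P\big)a,\qquad P^+=P-h(M_-P+PU^\top U).\tag{6}$$

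For fixed $U$, the map $P\mapsto M_-P+PU^\top U$ is self-adjoint with spectrum in $[0,K+9]$. Thus $\|P^+\|_F\le\|P\|_F$.

The matrix multiplying $a$ is positive semidefinite, so $\|a^+\|\le g(\|a\|)$ with $g(u)=u(1+h-hu^2)$. The function $g$ increases on $[0,1]$, with $g(1)=1$, and $g(u)\le u$ for $u\ge1$. This proves (i).

(ii) If $x^\top P=0$, direct differentiation gives

$$\nabla^2f_0(xa^\top)[\iota y+P]=\iota\big((2aa^\top-vI)y\big)+M_-P+Paa^\top .$$

So $\mathcal I$ preserves the range of $\iota$ and is a contraction on its orthogonal complement. The claim holds with $Q=I-\frac{2h}{1+hv}aa^\top$. ∎

We use two further facts.

**(F2)** A sum of $k$ symmetric $D\times D$ martingale differences, each of norm at most $b$, has expected norm at most $Cb\sqrt{k\log(2D)}$. This follows by integrating the matrix Azuma inequality [18, Theorem 7.1].

**(F3)** Let $\zeta_k\ge0$ be adapted to $(\mathcal F_k)$, with $\mathbb E[\sum_{j\ge k}\zeta_j\mid\mathcal F_k]\le A$ for every $k$. Then $\mathbb E\exp(\sum_k\zeta_k/(2A))\le2$.

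For (F3), use $(\sum\zeta_k)^q\le q!\sum_{k_1\le\dots\le k_q}\zeta_{k_1}\cdots\zeta_{k_q}$. Successive conditioning bounds the expectation by $q!A^q$, and summing the exponential series gives the claim.

## B Proof of Theorem 1

Let $c>0$ be a small absolute constant and set $c_0=c^4/2$. The constants $C$ in this section do not depend on $c$. Steps 1–3 treat a fixed initialization.

### B.1 Step 1: Averaging along the backward walk

Fix an agent $i$ and a time $t'\le t$. Define a random walk running backward in time. Put $X_{t'}=i$. Given $X_{s+1}=j$, draw $X_s$ from row $j$ of $W_s$. Finally, draw $X_{-1}$ from row $X_0$ of $B$.

The symbols $\mathbf P$ and $\mathbf E$ refer only to this walk. Let $\mathcal G_s=\sigma(X_s,\dots,X_{t'})$ and $V_s=U^s_{X_s}$. Iterating (3) gives

$$V_{s'}=\mathbf E\Big[V_s-\alpha\sum_{k=s}^{s'-1}\nabla f_{X_k}(V_k)\ \Big|\ \mathcal G_{s'}\Big],\qquad s\le s'.\tag{7}$$

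Set $L=1$ if $\ell=0$, and $L=\lceil c^{-2}K^2T^4\ell\log(2dr)\rceil$ otherwise. Put $h=\alpha L$ and $\theta=c/T^2$. The hypotheses give $Kh\le c$ and $\delta\le\theta$. When $\ell\ge1$, they also give

$$h\le\frac{c^2}{K^4T^4},\qquad K^2h\le\theta,\qquad \frac{K\ell}{L}\le K\sqrt{\frac{\ell\log(2dr)}{L}}\le\theta.\tag{8}$$

Split $[0,t')$ into at most $2T/h$ consecutive windows $w=[w_-,w_+)$ of length at most $L$. For each window, define

$$h_w=\alpha(w_+-w_-),\qquad \mathbf E_w=\mathbf E[\,\cdot\mid\mathcal G_{w_+}],\qquad \mathcal J_w=\prod_{s\in w}\big(I-\alpha\nabla^2f_{X_s}(V_s)\big).$$

In all products, later times stand on the left.

**Lemma 3.** *Suppose $\|U_j^s\|_F\le3$ for all $j$ and all $s\le t'$. There are $\mathcal G_{w_+}$-measurable variables $\sigma_w\ge0$ such that*

$$\big\|V_{w_+}-\mathbf E_w[V_{w_-}-h_w\nabla f_0(V_{w_-})]\big\|_F\le Ch(\theta+K\sigma_w),\tag{9}$$

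$$\mathbf E_w\big\|\mathcal J_w-I+h_w\nabla^2f_0(V_{w_-})\big\|\le Ch(\theta+K\sigma_w),\tag{10}$$

$$\mathbf E_w\|V_s-V_{w_-}\|_F\le C(\theta+\sigma_w)\qquad(s\in w).\tag{11}$$

*Moreover, $\Sigma:=hK\sum_w\sigma_w$ satisfies*

$$\mathbf E\exp\Big(\frac{KT^2\Sigma^2}{Cc^2}\Big)\le2,\qquad\text{and hence}\qquad \mathbf E\Sigma\le Cc/T.\tag{12}$$

*If $\ell=0$, then $\sigma_w=0$ and (10) holds for every path, without the expectation.*

*Proof.* If $\ell=0$, each window is a single step and $\|\mathsf D_j-\mathsf D_0\|\le\theta$ for all $j$. Every claim follows from (7) and (F1).

Let $\ell\ge1$ and define $\sigma_w^2=\mathbf E_w\|V_{w_-}-V_{w_+}\|_F^2$. By (7), $V_s$ is within $CKh$ of $\mathbf E[V_{w_-}\mid\mathcal G_s]$ for $w_-\le s\le w_+$. Therefore

$$\mathbf E_w\|V_s-V_{w_+}\|_F\le\sigma_w+CKh,\tag{13}$$

which implies (11). Using the same fact at $s=w_+$ and expanding the square,

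$$\sigma_w^2\le\mathbf E_w\|V_{w_-}\|_F^2-\|V_{w_+}\|_F^2+CKh .$$

Sum this over a window $w$ and all earlier windows, and apply $\mathbf E_w$. The sum telescopes to at most $9+CKT\le CKT$. Now (F3), in the walk's order of time, gives

$$\mathbf E\exp\Big(\sum_w\sigma_w^2/(CKT)\Big)\le2.$$

By Cauchy–Schwarz, $\Sigma^2\le2hK^2T\sum_w\sigma_w^2$. Together with (8), this proves (12).

For (10), expand the product:

$$\Big\|\mathcal J_w-I+\alpha\sum_{s\in w}\nabla^2f_{X_s}(V_s)\Big\|\le CK^2h^2\le Ch\theta.$$

Next, move the argument of every Hessian, including that of $f_0$, to $V_{w_+}$. By (F1) and (13), the expected cost is at most $Ch(\theta+K\sigma_w)$. It remains to bound $\alpha\sum_{s\in w}\Xi_s$, where

$$\Xi_s=\nabla^2f_{X_s}(V_{w_+})-\nabla^2f_0(V_{w_+}),\qquad\|\Xi_s\|\le CK .$$

The fewer than $\ell$ terms with $s>w_+-\ell$ contribute at most $C\alpha K\ell\le Ch\theta$.

For each other term, $V_{w_+}$ is $\mathcal G_{s+\ell}$-measurable, and the conditional law of $X_s$ is a row of $W_{s+\ell:s}$. Definition 2 and (F1) give $\|\mathbf E[\Xi_s\mid\mathcal G_{s+\ell}]\|\le C\delta$.

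The centered terms $\Xi_s-\mathbf E[\Xi_s\mid\mathcal G_{s+\ell}]$, grouped by $s$ modulo $\ell$, form $\ell$ martingale difference sequences of length at most $L/\ell$. By (F2), their total expected contribution is at most

$$C\alpha K\sqrt{\ell L\log(2dr)}\le Ch\theta.$$

This proves (10). For (9), start from (7) and repeat the argument with gradients. There the expectation is inside the norm, so the centered terms vanish. ∎

### B.2 Step 2: The iterates stay close to $\mathcal K$

**Lemma 4.** *If $\phi(U_j^0)\le c/T$ for all $j$, then $\phi(U_j^s)\le Cc/T\le1$ for all $j$ and $s\le t$. In particular, $\|U_j^s\|_F\le2$.*

*Proof.* Suppose the claim holds at all times before $t'$. Then $\|U_j^{t'}\|_F\le2+C\alpha K\le3$, so Lemma 3 applies to the walk from any $(i,t')$. Convexity of $\phi$, inequality (9) and Lemma 2(i) give

$$\phi(V_{w_+})\le\mathbf E_w\phi(V_{w_-})+Ch(\theta+K\sigma_w).$$

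Take expectations and sum over windows:

$$\phi(U_i^{t'})\le c/T+C(T\theta+\mathbf E\Sigma)\le Cc/T.$$

The last constant depends only on the radius 3, so the induction closes for small $c$. ∎

### B.3 Step 3: From accumulated error to the trace of the Jacobian

Take $t'=t$, and assume the hypothesis of Lemma 4. Define the error seen from agent $i$ by

$$R_i:=\log(1+\alpha)\sum_{s<t}\mathbf E\|V_sV_s^\top-xx^\top\|_F .$$

The law of $X_s$ is row $i$ of $W_{t:s}$. By double stochasticity, $R=\frac1m\sum_iR_i$.

Let $xa_w^\top$ be the projection of $V_{w_-}$ onto $\mathcal K$, and set

$$v_w=1-\|a_w\|^2,\qquad \omega=\prod_w(1+h_wv_w)\in[1,e^T],\qquad \mathcal J=\prod_w\mathcal J_w .$$

**Lemma 5.** *(i) $R_i\le\mathbf E\log\omega+1$.*

*(ii) Let $\pi\in[0,1]^m$, and suppose $p:=\mathbf E[\pi_{X_{-1}}\omega]\ge e^{-2T}$. Then*

$$\mathbf E\big[\pi_{X_{-1}}\operatorname{tr}(\iota^*\mathcal J\iota)\big]\ge rp/4 .$$

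*Proof.* (i) The error of $xa_w^\top$ equals $v_w$, and the error is $C$-Lipschitz on the ball of radius 3. By Lemma 4 and (11), for $s\in w$,

$$\mathbf E\|V_sV_s^\top-xx^\top\|_F\le\mathbf Ev_w+C(c/T+\theta+\mathbf E\sigma_w).$$

Summing and using (12),

$$R_i\le\log(1+\alpha)\sum_w(w_+-w_-)\,\mathbf Ev_w+Cc.$$

If $\ell=0$, conclude with $v\log(1+\alpha)\le\log(1+\alpha v)$. If $\ell\ge1$, use $\log(1+\alpha)\le\alpha$, then $h_wv\le\log(1+h_wv)+h_w^2/2$, and finally $\sum_wh_w^2\le hT\le c$.

(ii) Let $\mathcal I_w=I-h_w\nabla^2f_0(xa_w^\top)$, and let $Q_w$ be the corresponding contraction from Lemma 2(ii). Telescoping gives

$$\Big\|I_r-\prod_wQ_w\Big\|_*\le\sum_w2h_w=2T .$$

Consequently $\operatorname{tr}\big(\iota^*\prod_w\mathcal I_w\,\iota\big)\ge\omega(r-2T)\ge\omega r/2$.

Put $\Delta_w=\|\mathcal J_w-\mathcal I_w\|$ and $\Delta=\sum_w\Delta_w$. Since $\|\mathcal I_w\|\le1+h_wv_w$,

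$$\Big\|\mathcal J-\prod_w\mathcal I_w\Big\|\le\prod_w(1+h_wv_w+\Delta_w)-\omega\le\omega(e^\Delta-1).$$

It therefore suffices to prove

$$\mathbf E\big[\pi_{X_{-1}}\omega(e^\Delta-1)\big]\le p/4.\tag{14}$$

If $\ell=0$, Lemmas 3 and 4 give $\Delta\le Cc\le1/10$ on every path, and (14) follows.

Let $\ell\ge1$. Always $\Delta_w\le CKh$, so $\Delta\le CKT$. By (10), Lemma 4 and (F1),

$$\sum_w\mathbf E_w\Delta_w\le Cc+C\Sigma .$$

By (12), for small $c$ this sum exceeds $1/20$ with probability at most $2\exp(-KT^2/(Cc^2))$. The scalar Azuma inequality gives

$$\mathbf P\Big(\sum_w(\Delta_w-\mathbf E_w\Delta_w)>\tfrac1{20}\Big)\le\exp\Big(-\frac1{CK^2Th}\Big).$$

With (8), these bounds yield $\mathbf P(\Delta>1/10)\le3\exp(-KT/(Cc^2))$.

Paths with $\Delta\le1/10$ contribute at most $(e^{1/10}-1)p\le p/8$ to (14). For small $c$, the remaining paths contribute at most

$$3\exp\Big(T+CKT-\frac{KT}{Cc^2}\Big)\le\frac{e^{-2T}}8\le\frac p8.$$

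This proves (14). ∎

### B.4 Step 4: From deterministic to random initialization

For agent $i$, let $q$ be the law of $X_{-1}$, which is row $i$ of $W_{t:0}B$. Put $\pi_j=\sqrt{q_j}$, so that $\|\pi\|=1$. Define

$$z=\mu\sum_j\pi_jG_j^\top x,\qquad G_j'=\mu G_j-\pi_jxz^\top .$$

Then $z\sim\mathcal N(0,\frac{\mu^2}{r}I_r)$, and $z$ is independent of $G'=(G_j')_j$.

Let $\Omega$ be the event that $\|G_j\|_F\le\Lambda$ for all $j$, and that $\|z\|\le\mu\Lambda$ for each of the $m$ choices of $i$. Gaussian concentration [2] and a union bound give $\mathbb P(\Omega)\ge1-\beta/2$.

We claim that for every $i$,

$$\mathbb E\big[\mathbf 1_\Omega\,e^{R_i-H_i/2}\big]\le33/\mu.\tag{15}$$

Condition on $G'$. We may assume $\max_j\|G'_j\|_F\le2\mu\Lambda$, since otherwise $\Omega$ fails. For every $z$ with $\|z\|\le2\mu\Lambda$, the initialization then satisfies $\phi(U_j^0)\le4\mu\Lambda\le c/T$. Thus Lemmas 4 and 5 apply throughout this ball.

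If $H_i>4T$, then $R_i\le T+1\le H_i/2$ and (15) is immediate. Suppose $H_i\le4T$. Jensen's inequality gives

$$\log p\ \ge\ \mathbf E\log\pi_{X_{-1}}+\mathbf E\log\omega\ =\ -\frac{H_i}2+\mathbf E\log\omega .$$

Hence $p\ge e^{-2T}$. By Lemma 5(i), also

$$p\ge e^{R_i-H_i/2-1}.\tag{16}$$

Consider the polynomial map $u(z)=(U_i^t)^\top x\in\mathbb R^r$. The derivative of $U_k^0$ with respect to $z$ is $(\sum_jB_{kj}\pi_j)\iota$. Differentiating (3) and expanding over paths gives

$$Du(z)=\mathbf E[\pi_{X_{-1}}\iota^*\mathcal J\iota].$$

On the ball $\|z\|\le2\mu\Lambda$, we therefore have $\operatorname{div}u\ge rp/4$ and $\|u\|\le2$.

Choose a smooth cutoff $0\le\chi\le1$ supported in that ball, equal to one for $\|z\|\le\mu\Lambda$, and with $\|\nabla\chi\|\le2/\mu$. Gaussian integration by parts gives

$$\frac r4\,\mathbb E_z[\chi p]\le\mathbb E_z[\chi\operatorname{div}u]=\frac r{\mu^2}\mathbb E_z[\chi\langle z,u\rangle]-\mathbb E_z\langle\nabla\chi,u\rangle\le\frac{2r}\mu+\frac4\mu\le\frac{3r}\mu .$$

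Here we used $\mathbb E\|z\|\le\mu$ and $r\ge4$. Since $\chi=1$ on $\Omega$, inequality (16) yields (15), because $12e<33$.

Finally, convexity of the exponential gives $e^{R-H/2}\le\frac1m\sum_ie^{R_i-H_i/2}$. By (15) and Markov's inequality,

$$\mathbb P\Big(\Omega\cap\Big\{R-\frac H2>\log\frac{66}{\mu\beta}\Big\}\Big)\le\frac\beta2 .$$

Since $\log66<5$, Theorem 1 follows. ∎

## C Proof of Theorem 2

Identify $U_i^s$ with $u_i^s\in\mathbb R^r$. Let $\eta=c/T$ for a small absolute constant $c$. We construct a globally Lipschitz auxiliary process and show that it coincides with DGD with high probability.

**Step 1: The auxiliary process.** Set $\tilde u^0=u^0$. Given $\tilde u^s$, define

$$\bar v_s=1-\min\{1,\mathbb E\|\tilde u_j^s\|\}^2 .$$

By transitivity, this does not depend on $j$. Choose a $C^1$ function $\kappa_s$ with $0\le\kappa_s'\le1$. Take it to be the identity on $[\bar v_s-\eta,\bar v_s+\eta]$, with zero derivative outside $[\bar v_s-2\eta,\bar v_s+2\eta]$. Put

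$$\tilde u_i^{s+1}=\sum_jW_{ij}\big(1+\alpha\kappa_s(1-\|\tilde u_j^s\|^2)\big)\tilde u_j^s .$$

The local Jacobian is $(1+\alpha\kappa_s)I-2\alpha\kappa_s'uu^\top$, and $\|u\|^2\le2$ wherever $\kappa_s'\ne0$. So it has the form $(1+\alpha\kappa_s)Q$, with $\|Q\|\le1$ and $\|I-Q\|_*\le5\alpha$.

Let $\Gamma_s=\prod_{k<s}(1+\alpha\bar v_k)$. Along any path, the product of the scalar factors lies within a factor $e^{3c}$ of $\Gamma_s$. Expanding over paths,

$$\Big\|\frac{\partial\tilde u_i^s}{\partial G_j}\Big\|\le e^{3c}\mu\Gamma_s(W^s)_{ij},\qquad \operatorname{tr}\frac{\partial\tilde u_i^s}{\partial G_j}\ge e^{-3c}\mu\Gamma_s(W^s)_{ij}(r-5T).\tag{17}$$

**Step 2: Its norm concentrates.** Let $n_s$ be the Euclidean norm of a row of $W^s$, and put $\lambda_s=\mu\Gamma_sn_s$. By (17), $\tilde u_i^s$ is an $e^{3c}\lambda_s$-Lipschitz function of $G$. It is odd in $G$, and hence centered. The Gaussian Poincaré inequality [2] gives

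$$\mathbb E\|\tilde u_i^s\|^2\le e^{6c}\lambda_s^2,\qquad \operatorname{Var}\|\tilde u_i^s\|\le e^{6c}\lambda_s^2/r .$$

Let $z=n_s^{-1}\sum_j(W^s)_{ij}G_j$, so that $\mathbb E\|z\|^2=1$. Integration by parts and (17) give

$$\big(\mathbb E\|\tilde u_i^s\|^2\big)^{1/2}\ge\mathbb E\langle z,\tilde u_i^s\rangle\ge e^{-3c}(1-5T/r)\lambda_s .$$

Thus $\mathbb E\|\tilde u_i^s\|=(1+O(c))\lambda_s$. By Gaussian concentration and the assumption on $r$, with probability at least $1-\beta$,

$$\big|\,\|\tilde u_j^s\|-\mathbb E\|\tilde u_j^s\|\,\big|\le\eta\lambda_s/10\qquad\text{for all } j \text{ and } s\le t.\tag{18}$$

**Step 3: The two processes coincide.** Assume (18). Since $\lambda_0=\mu\le1/2$, all $\|u_j^0\|\le1$. By Lemma 2(i), DGD then stays in the unit ball.

Suppose $u^s=\tilde u^s$. Then (18) forces $\lambda_s\le2$, and so $|e_j^s-\bar v_s|\le\eta$ for every $j$. Thus $\kappa_s$ acts as the identity and $u^{s+1}=\tilde u^{s+1}$.

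By induction, the processes agree through time $t$. It follows that

$$\log\|u_i^t\|=\log(\mu\Gamma_tn_t)+O(c),\qquad \sum_{s<t}\log(1+\alpha e_i^s)=\log\Gamma_t+O(c).$$

Since $\log n_t=-H^{(2)}/2$, the theorem follows for small $c$. ∎

## D Proofs of the Remaining Results

### D.1 Proof of Lemma 1

We first recall the standard path argument for heat kernel bounds. Let $b$ be the largest entry of $W^\ell$. Since $W^\ell\succeq0$, it is a diagonal entry, say $(W^\ell)_{ii}$. Let $g$ be column $i$ of $W^\ell$. The inequality $y^{2\ell}(1-y)\le y^\ell/\ell$ on $[0,1]$ gives

$$\langle g,(I-W)g\rangle\le b/\ell.$$

Suppose $b>2/m$. The set $\{j:g_j\ge b/2\}$ has at most $2/b<m$ elements. Some path of at most $2/b$ edges therefore leads from $i$ to its complement. Cauchy–Schwarz along this path gives $\langle g,(I-W)g\rangle\ge w_{\min}b^3/8$. In all cases,

$$b\le\max\Big\{\frac2m,\sqrt{\frac8{w_{\min}\ell}}\Big\}.$$

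The hypotheses thus imply $n\delta^2/b\ge C\bar d$, with as large an absolute constant as we need.

Fix an agent $i$ and unit vectors $u,v$. The quantity

$$\Big\langle\sum_j(W^\ell)_{ij}\mathcal S_j(uu^\top),vv^\top\Big\rangle$$

is a weighted average of independent products of two standard Gaussians. Its mean is $\langle u,v\rangle^2$, and each weight is at most $b/n$. By Bernstein's inequality, it deviates from its mean by more than $\delta/4$ with probability at most $2\exp(-n\delta^2/(Cb))$.

The deviation is quadratic in each of $u$ and $v$. Its supremum is therefore at most four times its maximum over a pair of $1/4$-nets, each of size at most $9^d$. A union bound over nets and agents proves the bound by $\delta$, with failure probability at most $\beta/2$.

The same argument with weights $1/n$ bounds each $\mathcal S_i$ by $1+C(\sqrt{\bar d/n}+\bar d/n)\le K$. The bounds on the second components follow from $Y_i=\mathcal S_i(xx^\top)$. ∎

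### D.2 Proof of Corollary 1

Apply Lemma 1 with $\delta=c_0/T^2$, so that $\ell\le Cw_{\min}^{-1}K^2T^8$. Let $t$ be the smallest integer for which $\alpha=T/t$ satisfies condition (iii) of Theorem 1. Since $\log(2dr)\le CT$, we obtain $t\le Cw_{\min}^{-1}K^8T^{18}$.

When the constant defining $T$ is large enough, the right side of (5) is at most $\varepsilon T/2$. The average error is then at most $2R/T\le\varepsilon$. ∎

### D.3 Proof of Proposition 1

(i) All agents hold the same matrix $U^s$. Let $a^s=(U^s)^\top x$ and $\tau=\mu/\sqrt{m\beta}$. We may assume $\tau<1$, since otherwise the claimed bound is negative.

We have $\mathbb E\|a^0\|^2=\mu^2/m$. With probability at least $1-2\beta$, both $\|a^0\|\le\tau$ and $\|U^0\|_F\le1$. Lemma 2(i) and (6) then give $\|a^s\|\le\tau(1+\alpha)^s$.

The error at time $s$ is at least $1-\|a^s\|^2$. Summing up to $s_0=\lfloor\log(1/\tau)/\log(1+\alpha)\rfloor<t$,

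$$R\ge\log(1+\alpha)\Big(s_0+1-\sum_{k\ge0}(1+\alpha)^{-2k}\Big)\ge\log\frac1\tau-1 .$$

(ii) Let $g(u)=u+\alpha u(1-u^2)$, which is odd and increasing on $[-1,1]$. The update is

$$u_1^+=g(u_1)-\frac\alpha{20}\big(g(u_1)-g(u_2)\big),$$

and symmetrically for $u_2$. If $u_1,-u_2\in[1/2,1]$, the bracket lies in $[1,2]$. Since $g(1/2)=1/2+3\alpha/8$, this region is invariant.

In this region, $u_1^+\le u_1+\alpha(1-u_1^2)-\alpha/20$. Summing over iterations gives

$$\alpha\sum_{s<t}\big(1-(u_1^s)^2\big)\ge T/20-1/2.$$

The same holds for the second agent. The claim follows from $\log(1+\alpha)\ge\alpha/2$. ∎
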